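\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,makecell}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{Exponential extremum seeking of generalized Nash equilibria in strongly monotone games, with order-optimal accuracy under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study model-free seeking of the variational generalized Nash equilibrium (GNE) of a game with $N$ scalar strategies, unknown convex local constraints and a coupled equality constraint. The pseudo-gradient is $m$-strongly monotone, and it is $L$-Lipschitz on the region explored. The players share a clock and know $m$, $L$ and a bound on the initial error. We design a distributed, randomized, sampled-data extremum seeking algorithm with a feedback-regulated dither. With exact measurements, the strategy error and the dither vanish exponentially, almost surely, at every sampling rate. If the costs are measured with errors up to $\nu$ and the constraint boundaries are resolved up to $\eta$, the same algorithm, knowing neither number, has a residual error of order $\kappa^{1/4}\sqrt{N\nu/m}+\kappa N\eta$, where $\kappa=L/m$. For $N\ge3$ and $\kappa\ge6$, no algorithm can improve this worst-case residual by more than an absolute factor. A global version is given for globally Lipschitz pseudo-gradients, provided that the initial probing radius is above the noise floor.
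\end{abstract}

\section{Introduction}
Agents that compete for a shared resource, such as producers serving a fixed demand, are naturally described by a game with coupled constraints. The desired operating point is then a generalized Nash equilibrium (GNE). If gradients are available, it can be computed at a linear rate under suitable monotonicity and rank conditions; see, e.g., \cite{Franci}. Often, however, an agent can only read the current values of its cost and constraints. Extremum seeking control (ESC) was brought to such games, without coupled constraints, in \cite{Frihauf,Stankovic}.

The closest work to ours is that of Xiao, Cai and Wei \cite{Xiao}. They treat strongly monotone games with measured local constraints and a coupled equality, and they let the dither amplitude decay. Their Theorem~1 states that the error $\Xi$ of the state satisfies
\begin{equation}\label{old}
\|\Xi(t)\|\le\beta(\|\Xi(t_0)\|,t-t_0)+O(1/w)
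\end{equation}
for initial errors in a bounded set. Here $\beta$ is an unspecified $\mathcal{KL}$ function, the frequency $w$ must be large, and the measurements are exact.

The ESC schemes for GNE in \cite{KG1,KG2} likewise converge to a neighborhood. Payoff-based learning reaches the GNE itself \cite{Zou,TK25}, but the rates in \cite{TK25} are polynomial and the local sets are known. Unbiased ESC converges exactly and exponentially for a single cost \cite{Yilmaz}, using a growing demodulation gain that also amplifies measurement errors. Bounded adversarial errors have been studied for zeroth-order saddle-point methods \cite{Sadiev}, and their limits for convex minimization in \cite{Pasechnyuk,Loginov}. For the games of \cite{Xiao}, we know of no result that identifies the accuracy attainable from inexact values, or that combines it with exact exponential convergence. Table~\ref{tab} gives a comparison.

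\begin{table}[t]
\caption{Guarantees stated for model-free seeking algorithms}
\label{tab}
\centering
\scalebox{0.86}{
\begin{tabular}{c|cccc}
\hline
 & \makecell{coupled\\constraints} & \makecell{measured local\\constraints} & \makecell{error with\\exact values} & \makecell{order-optimal\\noise residual}\\
\hline
\cite{Frihauf} & $\times$ & $\times$ & residual & $\times$\\
\cite{KG1,KG2} & $\checkmark$ & $\times$ & residual & $\times$\\
\cite{Xiao} & $\checkmark$ & $\checkmark$ & residual & $\times$\\
\cite{TK25} & $\checkmark$ & $\times$ & polynomial & $\times$\\
\cite{Yilmaz} (one cost) & $\times$ & $\times$ & exponential & $\times$\\
this paper & $\checkmark$ & $\checkmark$ & exponential & $\checkmark$\\
\hline
\end{tabular}}
\end{table}

We keep the class of games in Theorem~1 of \cite{Xiao} and design a new algorithm. Let $m$ and $L$ be the monotonicity and Lipschitz constants, and let $\kappa=L/m$. The contributions are the following.

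1) Given a bound on the initial error, the residual in \eqref{old} is removed at every sampling rate $w>0$. With exact measurements, the error and the dither decay exponentially, almost surely, with time constant $O(N(\kappa+\log N)/w)$. This rate does not depend on the graph or on which constraints are active (Theorem~\ref{main}).

2) Under cost errors of size $\nu$ and constraint resolution $\eta$, the same algorithm has a residual of order $\kappa^{1/4}\sqrt{N\nu/m}+\kappa N\eta$, without knowing $\nu$ or $\eta$. For $N\ge3$ and $\kappa\ge6$, both terms are unavoidable, even for centralized algorithms (Theorem~\ref{lower}). In contrast, a deterministic scheme that satisfies \eqref{old} with no residual, uniformly over a simple family of games, can be led away by arbitrarily small errors (Proposition~\ref{fragile}).

3) If the pseudo-gradient is globally Lipschitz and the first probing radius is above the noise floor, no bound on the initial error is needed (Theorem~\ref{global}).

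These gains require more coordination than in \cite{Xiao}. The players use a common clock and private random numbers, they know $m$ and $L$, and they exchange partial sums as well as multipliers.

Several ingredients are borrowed: sampled-data ESC \cite{Teel}, the extragradient method and its stochastic analysis \cite{Korpelevich,Juditsky}, smoothing over a cube \cite{Yousefian}, and projection by breakpoint search \cite{Helgason}. The observation that smoothing nearly preserves the stability of an equilibrium underlies \cite{Drusvyatskiy} and \cite[Proposition~1]{TK23}. Our amplitude rule combines Lepski's comparison of scales \cite{Lepski} with backtracking as in noisy search \cite{Feige}.

Section~II states the problem. Section~III presents the algorithm and the main theorem. Section~IV treats special cases, Section~V gives the examples behind the lower bounds, and Section~VI concludes.

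\section{Problem Formulation}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $1$-norm, and $\B(c,r)$ for the closed Euclidean ball with center $c$ and radius $r$. The projection onto a nonempty closed convex set $A$ is $P_A$. The all-ones vector is $\boldsymbol 1$, and $[r]^+=\max\{r,0\}$. The cardinality of a finite set $I$ is $|I|$.

\subsection{Problem Formulation}
Player $i\in\mathcal I=\{1,\ldots,N\}$ chooses $x_i\in\R$ and faces the problem
\begin{equation}\label{game}
\min_{x_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad g_i(x_i)\le0,\quad \boldsymbol 1^Tx=\boldsymbol 1^Td,
\end{equation}
where $d_i$ is known to player $i$. Several local constraints are merged into $g_i$ by taking their maximum. Put $\Omega_i=\{r:g_i(r)\le0\}$ and
\[
X=\{x\in\Omega_1\times\cdots\times\Omega_N:\boldsymbol 1^Tx=\boldsymbol 1^Td\}.
\]
The pseudo-gradient $F$ has components $F_i=\nabla_{x_i}J_i$.

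\begin{assumption}\label{a1}
Each $g_i:\R\to\R$ is convex and negative somewhere, and $X\ne\emptyset$. Each $J_i:\R^N\to\R$ is differentiable in $x_i$, and $F$ is locally Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
There is $m>0$ with $(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2$ for all $x,y\in\R^N$.
\end{assumption}

These conditions follow from Assumptions 1--2 of \cite{Xiao}. Each $\Omega_i$ is a closed interval, with endpoints $-\infty\le l_i<u_i\le\infty$.

\begin{definition}
The variational GNE is the point $x^*\in X$ with $F(x^*)^T(y-x^*)\ge0$ for all $y\in X$.
\end{definition}

It exists and is unique \cite[Theorem~2.3.3]{FP}. It is the GNE of \eqref{game} at which the players have a common multiplier for the coupled constraint.

The players communicate over a connected undirected graph with a fixed spanning tree. Time is divided into slots of length $1/w$, and the played profile $x(t)$ is constant on each slot. In one slot, player $i$ reads values $\tilde J_i$ and $\tilde g_i$ and may send a fixed number of real numbers to each neighbor. As in \cite{Xiao}, profiles outside $X$ may be played.

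\begin{assumption}\label{a3}
The readings satisfy $|\tilde J_i-J_i(x)|\le\nu$ and $|\tilde g_i-g_i(x_i)|\le\nu_g$. The errors may depend on the past and present, but not on future random draws. Moreover, $|g_i(r)|>\nu_g$ whenever $r$ is farther than $\eta$ from every finite endpoint of $\Omega_i$.
\end{assumption}

Thus $\eta$ is the resolution of the constraint sensors. Exact measurements correspond to $\nu=\nu_g=\eta=0$. If $g_i(r_i)<-\nu_g$ for some points $r_i$, convexity allows the choice $\eta=\nu_g\max|r-r_i|/|g_i(r_i)|$, with the maximum taken over $i$ and the finite endpoints $r$ of $\Omega_i$.

\begin{lemma}\label{proj}
For $q\in\R^N$, let $\chi_i(\mu)=P_{\Omega_i}(q_i-\mu)$. Then $\boldsymbol 1^T\chi(\mu)=\boldsymbol 1^Td$ has a solution, and $P_X(q)=\chi(\mu)$ for every solution $\mu$. If $\tilde X$ is obtained by moving each endpoint of each $\Omega_i$ outward by at most $\delta$, then $\|P_X(q)-P_{\tilde X}(q)\|\le2N\delta$.
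\end{lemma}

\begin{proof}
The continuous function $\boldsymbol 1^T\chi$ takes every value in $\sum_i\Omega_i$, and $\chi(\mu)$ minimizes $\frac12\|x-q\|^2+\mu\boldsymbol 1^Tx$ over $\prod_i\Omega_i$. This gives the first claim. Define $\tilde\chi$ and $\tilde\mu$ in the same way for $\tilde X$. Then $\|\chi(\mu)-\tilde\chi(\mu)\|_1\le N\delta$. All components of $\tilde\chi$ are nonincreasing, so
\[
\|\tilde\chi(\mu)-\tilde\chi(\tilde\mu)\|_1=|\boldsymbol 1^T(\tilde\chi(\mu)-\chi(\mu))|\le N\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{smooth}
Let Assumptions \ref{a1}--\ref{a2} hold and let $F$ be $L$-Lipschitz on $y+[-a,a]^N$. Let $\xi$ be uniform on $[-a,a]^N$, put $s=a\sqrt N$, and define $H(y,\xi)$ by
\begin{equation}\label{H}
H_i=\frac{J_i(y_i+a,y_{-i}+\xi_{-i})-J_i(y_i-a,y_{-i}+\xi_{-i})}{2a}.
\end{equation}
Then $\|H(y,\xi)-F(y)\|\le2Ls$. Moreover, $\bar F(y)=\E H(y,\xi)$ satisfies, for all $p\in\R^N$,
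\begin{equation}\label{key}
(\bar F(y)-F(p))^T(y-p)\ge m\|y-p\|^2-Ls^2/3.
\end{equation}
\end{lemma}

\begin{proof}
$H_i$ is the average of $F_i(y+\xi)$ over $\xi_i$. Hence $\bar F(y)=\E F(y+\xi)$ and $|H_i-F_i(y+\xi)|\le La$. Together with $\|F(y+\xi)-F(y)\|\le Ls$, this gives the first bound. Since $\E\xi=0$, the left side of \eqref{key} equals
\begin{multline*}
\E(F(y+\xi)-F(p))^T(y+\xi-p)\\-\E(F(y+\xi)-F(y))^T\xi.
\end{multline*}
The first expectation is at least $m\|y-p\|^2$. The second is at most $L\E\|\xi\|^2=Ls^2/3$.
\end{proof}

\section{Main results}
The algorithm runs in stages. A stage estimates the pseudo-gradient and coordinates the multiplier at a fixed dither amplitude. Its outcome determines the next amplitude.

A stage $\mathcal S(c,R,b)$ has a center $c\in\R^N$, a radius $R>0$ and an integer batch size $b\ge1$. Player $i$ stores only the $i$th component of $c$ and of each iterate. With $\kappa=L/m$, set
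\begin{equation}\label{par}
a=\frac{R}{50\sqrt{\kappa N}},\ \ h=\frac{R}{1200\kappa N},\ \ \gamma=\frac1{2L},\ \ K=\lceil24\kappa\rceil.
\end{equation}
The profile $c$ is played whenever nothing else is specified.

\emph{Local constraints.} The players take turns. Player $i$ tests a point $r$ by playing $r$ and $r-h$. The test is positive if $\tilde g_i(r)>\max\{0,\tilde g_i(r-h)\}$. Starting from $[c_i-4R,c_i+4R]$, the player tests the midpoint and keeps the left half if the test is positive, and the right half otherwise. When the length is at most $h$, it sets $\hat u_i$ to the right end plus $2h$. The mirror image of this procedure gives $\hat l_i$. Let
\[
\hat X=\{x:\hat l_i\le x_i\le\hat u_i\ (i\in\mathcal I),\ \boldsymbol 1^Tx=\boldsymbol 1^Td\}.
\]

\emph{Gradient estimate.} To estimate $F(y)$, each player draws $\xi_i$ uniformly from $[-a,a]$, independently of everything before. In turn, player $i$ plays $y_i+a$ and $y_i-a$, while every other player $j$ plays $y_j+\xi_j$. Player $i$ forms the quotient \eqref{H} from its two readings. The mean of $b$ independent repetitions is denoted by $\hat F(y)$.

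\emph{Strategy update.} With $z_0=c$, compute for $0\le k<K$
\begin{equation}\label{eg}
y_k=P_{\hat X}(z_k-\gamma\hat F(z_k)),\ \ z_{k+1}=P_{\hat X}(z_k-\gamma\hat F(y_k)).
\end{equation}
The stage stops and is \emph{rejected} if $\hat X=\emptyset$, or as soon as an iterate falls outside $\B(c,3R)$. Otherwise it is \emph{accepted} and returns $z_K$. In either case, all played profiles lie in $\B(c,5R)$.

\emph{Multiplier coordination.} By Lemma~\ref{proj}, computing $P_{\hat X}(q)$ amounts to finding a zero of
\[
\psi(\mu)=\sum_{i}\big(P_{[\hat l_i,\hat u_i]}(q_i-\gamma\mu)-d_i\big).
\]
This function is affine between its at most $2N$ breakpoints and constant beyond them. Each player knows two of the breakpoints. They are collected and broadcast along the tree, and the values of $\psi$ at them are summed along the tree. The root then announces a zero $\mu$ found by interpolation, or announces that $\hat X$ is empty. One more sum gives the distance of the new iterate from $c$. With pipelined messages \cite{Peleg}, all this takes $O(N)$ slots. Hence a stage lasts at most $bT$, where
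\begin{equation}\label{T}
T=C_0N(\kappa+\log N)/w
\end{equation}
and $C_0$ is an absolute constant.

\emph{Amplitude regulation.} Fix $x^0$ and $R_0>0$, and let $R_j=2^{-j}R_0$. The players keep a list of centers $(c^0,\ldots,c^j)$, which initially contains only $c^0=x^0$. The index $j$ is the current \emph{level}. They repeat the following steps.
\begin{enumerate}
\item Run $\mathcal S(c^j,R_j,b)$, where $b$ counts the stages run so far at level $j$, including this one.
\item If the stage is accepted, append $c^{j+1}=z_K$.
\item If it is rejected and $j\ge1$, delete $c^j$.
\end{enumerate}

Neither $\nu$ nor $\eta$ appears in the algorithm. They enter the analysis through
\begin{equation}\label{rho}
\begin{gathered}
\rho_1=\kappa^{1/4}\sqrt{N\nu/m},\qquad\rho_2=\kappa N\eta,\\
\bar R=\max\{50\rho_1,4000\rho_2\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $R_0\ge\|x^0-x^*\|$, and let $L$ be a Lipschitz constant of $F$ on $\B(x^0,6R_0)$. Then, for every $w>0$, there is a random variable $\Gamma\ge1$ with $\E\Gamma^2\le3$ such that, almost surely, for all $t\ge0$,
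\begin{equation}\label{new}
\|x(t)-x^*\|\le14\,\Gamma\max\big\{R_0\,2^{-t/(10T)},\,2\bar R\big\}.
\end{equation}
The dither amplitude at time $t$ is at most the right side divided by $350\sqrt{\kappa N}$.
\end{theorem}

The proof rests on two lemmas about a single stage, both under Assumptions \ref{a1}--\ref{a3}.

\begin{lemma}\label{scan}
Let $R\ge\bar R$. There is a set $\tilde X$, determined by the game and the constraint tests, that arises from $X$ by moving each endpoint outward by at most $4h$ and has the following property. If one of $P_{\hat X}(q)$ and $P_{\tilde X}(q)$ exists and lies in $\B(c,3R)$, then both exist and they coincide.
\end{lemma}

\begin{proof}
We have $h>3\eta$. Drop the index $i$. If $u<\infty$, $r\ge u$ and $\delta>2\eta$, convexity and $g(u)=0$ give
\begin{equation}\label{slope}
g(r+\delta)-g(r)\ge g(u+\delta)\ge2g(u+\delta/2)>2\nu_g.
\end{equation}
So the test is positive at every $r\ge u+h$.

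The test is negative at every $r<u-h$, as three cases show. If $r>l+\eta$, then $g(r)<-\nu_g$. If $r\le l$, the mirror image of \eqref{slope} gives $g(r-h)-g(r)>2\nu_g$. If $l<r\le l+\eta$, then $g(r)\le0$, while $r-h<l-2\eta$ gives $g(r-h)>2\nu_g$.

Let $\pi$ denote clipping to $[c-4R,c+4R]$. The last bisection interval therefore has its right end at least $\pi(u)-h$ and its left end at most $\pi(u)+h$. Hence $0\le\hat u-\pi(u)\le4h$. Put $\tilde u=u+\hat u-\pi(u)$. Either $\tilde u=\hat u$, or both exceed $c+3.5R$, or both are below $c-3.5R$. Define $\tilde l$ symmetrically, and define $\tilde X$ by these endpoints.

The sets $\hat X$ and $\tilde X$ then agree on a neighborhood of $\B(c,3R)$. A local minimizer of $\|\cdot-q\|$ on a convex set is a global one, which proves the claim.
\end{proof}

Call a center $c$ \emph{good} for the radius $R$ if $\|c-x^*\|\le R$, and \emph{bad} otherwise. Call a stage \emph{faulty} if it is rejected although $c$ is good, or if it is accepted with $\|z_K-x^*\|>R/2$.

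\begin{lemma}\label{stage}
Let $R\ge\bar R$, and let $F$ be $L$-Lipschitz on a ball containing $\B(c,5R)$ and $\B(x^*,R)$. Conditionally on the past, $\mathcal S(c,R,b)$ is faulty with probability at most $e^{-38b}$. Moreover, acceptance always implies $\|c-x^*\|\le4\sqrt\kappa R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{scan}, we may replace $\hat X$ by $\tilde X$ in \eqref{eg} without changing the course of the stage. Let $s=a\sqrt N$, so that $\kappa s^2=R^2/2500$.

\emph{Step 1: error terms.} Put $p=P_{\tilde X}(x^*-\gamma F(x^*))$. Since $x^*=P_X(x^*-\gamma F(x^*))$, Lemma~\ref{proj} gives
\begin{equation}\label{p}
\|p-x^*\|\le8Nh=\frac{s}{3\sqrt\kappa}\le\frac R{150}.
\end{equation}
For $y\in\tilde X$, the projection inequality gives $F(x^*)^T(y-p)\ge2L(x^*-p)^T(y-p)$. Combining it with the Lipschitz bound and \eqref{p}, we get
\begin{equation}\label{vi}
F(p)^T(y-p)\ge-\frac{Ls}{\sqrt\kappa}\|y-p\|.
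\end{equation}
Write $\hat F(y)=\bar F(y)+\zeta+e$. Here $\zeta$ is the mean of $b$ independent copies of $H(y,\xi)-\bar F(y)$, and $e$ is due to the measurement errors. From $R\ge50\rho_1$ and Lemma~\ref{smooth},
\begin{equation}\label{e}
\|e\|\le\frac{N\nu}{s}\le\frac{Ls}{\sqrt\kappa},\qquad\|\hat F(y)-F(y)\|\le3Ls.
\end{equation}

\emph{Step 2: one iteration.} Suppose that the stage reaches the estimate at $y_k$. Let $V_k=\|z_k-p\|^2$ and $r_k=\|y_k-p\|$. Adding the two projection inequalities for \eqref{eg} yields
\begin{align*}
V_{k+1}\le{}&V_k-\|y_k-z_k\|^2-\|y_k-z_{k+1}\|^2\\
&+2\gamma(\hat F(y_k)-\hat F(z_k))^T(y_k-z_{k+1})\\
&-2\gamma\hat F(y_k)^T(y_k-p).
\end{align*}
By Young's inequality and \eqref{e}, the second line is at most
\[
\|y_k-z_{k+1}\|^2+\tfrac12\|y_k-z_k\|^2+18s^2.
\]
By \eqref{key}, \eqref{vi} and \eqref{e}, the third line is at most
\[
-\frac{r_k^2}{\kappa}+\frac{s^2}3+\frac{2sr_k}{\sqrt\kappa}-\frac{\zeta_k^T(y_k-p)}L\le-\frac{r_k^2}{2\kappa}+5s^2+D_k,
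\]
where $\zeta_k$ belongs to the estimate at $y_k$ and
\[
D_k=-\zeta_k^T(y_k-p)/L-r_k^2/(4\kappa).
\]
Since $V_k\le2r_k^2+2\|y_k-z_k\|^2$ and $\kappa\ge1$, we obtain
\begin{equation}\label{rec}
V_{k+1}\le\theta V_k+23s^2+D_k,\qquad\theta=1-\frac1{4\kappa}.
\end{equation}
Set $D_k=0$ if the estimate at $y_k$ is not reached.

\emph{Step 3: concentration.} For a fixed vector $v$, Lemma~\ref{smooth} confines $v^TH(y,\xi)$ to an interval of length $4Ls\|v\|$. Hoeffding's lemma gives $\E\exp(v^T\zeta)\le\exp(2L^2s^2\|v\|^2/b)$. With $\lambda=b/(8\kappa s^2)$, the conditional mean of $\exp(\lambda D_k)$, given the history before the estimate at $y_k$, is thus at most one. By Jensen's inequality the same holds for $\exp(\lambda\theta^nD_k)$, $n\ge0$.

Put $S=\sum_{k<K}\theta^{K-1-k}D_k$. By Markov's inequality and the maximal inequality for nonnegative supermartingales, the event
\begin{equation}\label{event}
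S<R^2/8,\qquad\max_{n\le K}\sum_{k<n}D_k<R^2/8
\end{equation}
fails with probability at most $2e^{-\lambda R^2/8}\le2e^{-39b}\le e^{-38b}$. We show that \eqref{event} excludes a fault.

\emph{Step 4: a good center is not rejected.} Let $\|c-x^*\|\le R$ and let \eqref{event} hold. By \eqref{p}, \eqref{rec} and $K\le25\kappa$, every computed $z_k$ satisfies
\[
V_k\le(1.014+0.23+0.125)R^2.
\]
Hence $\|z_k-x^*\|\le1.18R$. Projections are nonexpansive, so \eqref{e} gives
\[
\|y_k-p\|\le\tfrac32(\|z_k-x^*\|+s)\le1.8R.
\]
Every iterate therefore lies in $\B(x^*,2R)\subset\B(c,3R)$, and the stage is accepted.

\emph{Step 5: an accepted point is accurate.} On acceptance, $V_0\le2V_K+18R^2$. Iterating \eqref{rec} and using $\theta^K\le e^{-6}<1/400$ gives $V_K\le V_0/400+92\kappa s^2+S$. Thus
\begin{equation}\label{acc}
0.995\,V_K\le0.082R^2+S.
\end{equation}
Under \eqref{event}, this and \eqref{p} give $\|z_K-x^*\|<R/2$.

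Finally, $\|\zeta_k\|\le4Ls$ always holds. Hence $D_k\le16\kappa s^2$ and $S\le64\kappa^2s^2=0.0256\kappa R^2$. By \eqref{acc}, acceptance always implies $V_K\le0.11\kappa R^2$, and so
\[
\|c-x^*\|\le3R+\sqrt{V_K}+R/150\le4\sqrt\kappa R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Consecutive centers in the list satisfy $\|c^{k+1}-c^k\|\le3R_k$. Hence $\B(c^j,5R_j)\subset\B(c^k,6R_k)$ for all $k\le j$. Taking $k=0$ verifies the Lipschitz hypothesis of Lemma~\ref{stage}.

Fix $t$, and let $j_g$ be the largest $k$ such that the current list has a center $c^k$ that is good for $R_k$. It exists because $c^0$ is good and is never deleted. Then
\begin{equation}\label{seven}
\|x(t)-x^*\|\le7R_{j_g},\qquad a\le R_{j_g}/(50\sqrt{\kappa N}).
\end{equation}
If $R_0<\bar R$, the theorem follows with $\Gamma=1$. Otherwise let $j^*=\sup\{j:R_j\ge\bar R\}$, which is infinite when $\bar R=0$. Call the levels $j\le j^*$ \emph{reliable}.

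\emph{Step 1: the total weight of faults.} For a finite set $I$ of reliable levels, let $W(I)$ be the sum of the batch sizes of all faulty stages ever run at levels in $I$. To each stage at such a level, with batch size $b$, assign the factor
\[
\frac{256^{b\phi}}{1+(256e^{-38})^b},
\]
where $\phi=1$ if the stage is faulty and $\phi=0$ otherwise. By Lemma~\ref{stage}, the running product is a supermartingale. Each pair of a level and a batch size occurs at most once, so the product of all denominators is at most $2^{|I|}$. Monotone convergence gives $\E\,256^{W(I)}\le2^{|I|}$.

Let $Z=\sup_I[4W(I)-|I|]^+$, where $I$ ranges over the finite intervals of reliable levels that contain $0$ or $j^*$. There are at most two such intervals of each size. Hence $\Gamma=2^Z$ satisfies
\[
\E\Gamma^2\le1+2\sum_{n\ge1}2^n4^{-n}=3.
\]
Note that $\Gamma$ does not depend on $t$.

\emph{Step 2: counting.} Let $M$ be the largest level reached by time $t$, and put $M'=\min\{M,j^*\}$. Let $f_k$ and $q_k$ count the faulty and the rejected stages completed at level $k$ by then, with $f_{-1}=0$.

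A rejection at a good center of level $k$ is a fault at level $k$. A bad center of level $k$ was appended by a fault at level $k-1$, and it can be rejected only once. Therefore
\begin{equation}\label{rej}
q_k\le f_{k-1}+f_k.
\end{equation}
If $j_g<k\le M'$, the latest center of level $k$ is either bad or deleted, so $f_{k-1}+f_k\ge1$. Summing over $k$ gives
\begin{equation}\label{gap}
M'-j_g\le2W(\{j_g,\ldots,M'\})\quad\text{if }j_g\le M'.
\end{equation}

\emph{Step 3: the case $M\ge j^*$.} If $j_g\le j^*$, then \eqref{gap} and the definition of $Z$ give $j^*-j_g\le(j^*-j_g+1+Z)/2$. So in all cases $j_g\ge j^*-1-Z$. Hence $R_{j_g}\le2\Gamma R_{j^*}\le4\Gamma\bar R$.

\emph{Step 4: the case $M<j^*$.} Let $I=\{0,\ldots,M\}$, and let $n_k$ count the stages begun at level $k$ by time $t$. Each of them, except possibly the last, was either rejected or followed by a return to level $k$ through a rejection at level $k+1$. By \eqref{rej},
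\[
n_k\le1+q_k+q_{k+1}\le1+\sigma_k,
\]
where $\sigma_k=f_{k-1}+2f_k+f_{k+1}$. With sums over $I$, we have $\sum\sigma_k\le4\sum f_k$ and $\sum\sigma_k^2\le16\sum f_k^2$. The batch sizes at one level are distinct, so $\sum f_k(f_k+1)\le2W(I)$. Consequently
\begin{align*}
\frac tT\le\sum\frac{n_k(n_k+1)}2&\le|I|+6\sum f_k+8\sum f_k^2\\
&\le|I|+16W(I)\le5|I|+4Z.
\end{align*}
Combining this with \eqref{gap} yields
\[
j_g\ge M-2W(I)\ge\frac{|I|-Z}2-1\ge\frac t{10T}-1-Z.
\]
Thus $R_{j_g}\le2\Gamma R_02^{-t/(10T)}$. In both cases, \eqref{seven} completes the proof.
\end{proof}

\begin{remark}
The exponent $1/4$ comes from \eqref{key}. A dither of size $s$ displaces the equilibrium by $O(\sqrt\kappa s)$, and the cost errors displace it by $O(N\nu/(ms))$. These balance at the order $\rho_1$. Treating the bias of the difference quotient as an arbitrary perturbation would give $\kappa s$ in place of $\sqrt\kappa s$, and only the exponent $1/2$.
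\end{remark}

\begin{remark}
Below the radius $\bar R$ the readings may be meaningless. The stored centers then confine the motion, because leaving the region of a center triggers a new test at its larger amplitude. Growing batches prevent the noise from forcing a fault by repeating that test. The price is a center and a counter for each level. We have not optimized the numerical constants.
\end{remark}

\section{Special Cases}
\subsection{Exact Measurements}
This is the measurement model of \cite{Xiao}.

\begin{corollary}
In Theorem~\ref{main}, let $\nu=\nu_g=\eta=0$. Then, for every $w>0$, almost surely,
\[
\|x(t)-x^*\|\le14\,\Gamma R_02^{-t/(10T)}\quad\text{for all }t\ge0.
\]
Suppose also that some $x_i^*$ is interior to $\Omega_i$, so that the common multiplier is $\bar\mu=-F_i(x^*)$. Then every multiplier $\mu$ computed at time $t$ whose iterate lies in $\B(c,3R)$ satisfies $|\mu-\bar\mu|\le40L\Gamma R_02^{-t/(10T)}$, once $t$ is large enough.
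\end{corollary}

\begin{proof}
The first claim is \eqref{new} with $\bar R=0$. Consider such an iterate $z'=P_{\hat X}(z-\gamma\hat F(y))$. The points $z$, $y$ and $z'$ lie in $\B(c,3R)\subset\B(x^*,7R_{j_g})$. For large $t$, $z_i'$ is interior to $\Omega_i$, and hence to $[\hat l_i,\hat u_i]$ by the proof of Lemma~\ref{scan}. So $z_i'=z_i-\gamma(\hat F_i(y)+\mu)$. By \eqref{e},
\[
|\mu-\bar\mu|\le12LR+3Ls+7LR_{j_g}\le20LR_{j_g}.
\]
It remains to use $R_{j_g}\le2\Gamma R_02^{-t/(10T)}$.
\end{proof}

\subsection{Globally Lipschitz Pseudo-Gradients}
This case includes all strongly monotone quadratic games. The players can now find $R_0$ themselves. They choose $R'>0$ and run $\mathcal S(x^0,2^nR',1)$ for $n=0,1,\ldots$ until the first acceptance, say at $n=n_1$. They then start the algorithm of Section~III from $x^0$ with $R_0=4\sqrt\kappa\,2^{n_1}R'$.

\begin{theorem}\label{global}
Let Assumptions \ref{a1}--\ref{a3} hold, let $F$ be $L$-Lipschitz on $\R^N$, and let $R'\ge\bar R$. For any $x^0\in\R^N$, put $\Delta=\max\{R',2\|x^0-x^*\|\}$. Then \eqref{new} holds almost surely for all $t\ge0$, with $\E\Gamma^2\le4$ and with $R_0$ replaced by
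\[
A=5\sqrt\kappa\,\Delta(\Delta/R')^{1/10}.
\]
With exact measurements, every $R'>0$ is allowed.
\end{theorem}

\begin{proof}
Let $n_0\ge0$ be the least integer with $2^{n_0}R'\ge\|x^0-x^*\|$. Then $2^{n_0}R'\le\Delta$. By Lemma~\ref{stage}, $Y=[n_1-n_0]^+$ satisfies $\Pr(Y\ge k)\le e^{-38k}$. The search ends at a time $t_1\le(n_0+Y+1)T$, and therefore
\[
4\sqrt\kappa\,2^Y\Delta\,2^{-(t-t_1)/(10T)}\le4^YA\,2^{-t/(10T)}.
\]
For $t<t_1$, the error is at most $6\cdot2^Y\Delta$, which is less than $14$ times the left side. The last claim of Lemma~\ref{stage} gives $\|x^0-x^*\|\le R_0\le4\sqrt\kappa\,2^Y\Delta$. So Theorem~\ref{main} applies from time $t_1$, conditionally on the past, with a factor $\Gamma_1$. The claim follows with $\Gamma=4^Y\Gamma_1$, since $\E\Gamma^2\le3\,\E16^Y\le4$.
\end{proof}

\section{Examples}
We first show that the residual in \eqref{new} has the optimal order in each of $N$, $m$, $L$, $\nu$ and $\eta$.

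\begin{theorem}\label{lower}
Let $N\ge3$ and $\kappa\ge6$. Consider any algorithm that learns about the costs and local constraints only through the readings. It may be centralized and randomized, and it may know $m$, $L$, $\nu$ and $\eta$. There are a game with real analytic costs and globally $L$-Lipschitz $F$, and measurement errors, such that Assumptions \ref{a1}--\ref{a3} hold, $\|x^*\|\le\max\{\rho_1,\rho_2\}$, and
\[
\limsup_{t\to\infty}\E\|x(t)-x^*\|\ge\tfrac15\max\{\rho_1,\rho_2\}.
\]
\end{theorem}

\begin{proof}
For each nonzero $\rho_k$ we construct two games, indexed by $\sigma=\pm1$, that produce the same readings and have opposite equilibria $\pm x^*$ with $\rho_k/5\le\|x^*\|\le\rho_k$. This suffices, because $\|x-x^*\|+\|x+x^*\|\ge2\|x^*\|$. We take $d=0$. An unconstrained player has $g_i\equiv-1-\nu_g$.

\emph{Cost errors.} All players are unconstrained and are grouped in pairs. An unpaired player has $J_i=mx_i^2$. In each pair, say $\{1,2\}$, put $y=x_1+x_2$ and
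\begin{align*}
J_1&=mx_1^2+Ly^2/16+\sigma\nu\sin(\omega y),\\
J_2&=mx_2^2+Ly^2/16-\sigma\nu\sin(\omega y),
\end{align*}
where $\nu\omega^2=\sqrt{mL}/2$. Errors of size at most $\nu$ remove the sine terms from the readings. The Jacobian of $(F_1,F_2)$ is
\[
2mI_2+\frac L8\begin{bmatrix}1&1\\1&1\end{bmatrix}+\tau\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad|\tau|\le\frac{\sqrt{mL}}2.
\]
Its norm is at most $2m+L/4+\sqrt{mL}\le L$. Its quadratic form is at least $m\|v\|^2$, because
\[
|\tau(v_1-v_2)(v_1+v_2)|\le\frac L8(v_1+v_2)^2+\frac m2(v_1-v_2)^2.
\]
The pseudo-gradient vanishes at the feasible point with $x_2^*=-x_1^*=\sigma\nu\omega/(2m)$ in each pair and $x_i^*=0$ for an unpaired player. Each paired player has $(x_i^*)^2=\rho_1^2/(8N)$, and at least $2N/3$ players are paired. Thus $\rho_1^2/12\le\|x^*\|^2\le\rho_1^2/8$.

\emph{Constraint errors.} Let $\alpha=\sqrt{L^2-m^2}$. Players $1$ and $2$ are unconstrained, with
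\[
J_1=\tfrac m2x_1^2+\alpha x_1x_2,\qquad J_2=\tfrac m2x_2^2-\alpha x_1x_2.
\]
For $i\ge3$, let $J_i=\frac m2x_i^2+Qx_i$ and $g_i=\sigma\eta-x_i$. Then $F$ is $m$-strongly monotone and $L$-Lipschitz. With $\nu_g=\eta$, the reading $\tilde g_i=-x_i$ is admissible for both signs.

For large $Q$, the KKT conditions hold at the point with $x_i^*=\sigma\eta$ for $i\ge3$ and
\[
x_1^*+x_2^*=-(N-2)\sigma\eta,\qquad x_1^*-x_2^*=\frac\alpha m(N-2)\sigma\eta.
\]
Indeed, $F_1=F_2\le F_i$ there. Hence
\[
\|x^*\|^2=\tfrac12\kappa^2(N-2)^2\eta^2+(N-2)\eta^2,
\]
which lies between $\rho_2^2/18$ and $\rho_2^2$.
\end{proof}

The next example explains why \eqref{new} is anchored at the initial time, unlike \eqref{old}. Fix any $\bar y$ with $\boldsymbol 1^T\bar y=0$. For $y$ on the segment from $0$ to $\bar y$, let $G_y$ be the game with $d=0$, no local constraints and
\[
J_i^y(x)=\tfrac m2(x_i-y_i)^2+\tfrac m2y_i^2.
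\]
Its variational GNE is $y$.

\begin{proposition}\label{fragile}
Consider a deterministic scheme, driven by the readings, whose state $\Theta\in\R^n$ includes $x$. Suppose that there are $\Delta>0$, $\beta\in\mathcal{KL}$ and states $\Theta_y$, continuous in $y$ and with $x$-component $y$, such that under exact measurements in each $G_y$,
\[
\|\Theta(t)-\Theta_y\|\le\beta(\|\Theta(t_0)-\Theta_y\|,t-t_0)
\]
whenever $t\ge t_0\ge0$ and $\|\Theta(t_0)-\Theta_y\|\le\Delta$. Then, in the game $G_0$, for every $\nu>0$ and every $\Theta(0)\in\B(\Theta_0,\Delta)$, some cost errors bounded by $\nu$ make $x(t)\to\bar y$.
\end{proposition}

\begin{proof}
Choose $0<\epsilon\le\Delta/2$ with $m\|\bar y\|\beta(2\epsilon,0)\le\nu$. Choose points $0=y^0,\ldots,y^q=\bar y$ on the segment with $\|\Theta_{y^{k+1}}-\Theta_{y^k}\|\le\epsilon$. Report the costs of $G_{y^k}$ until $\|\Theta-\Theta_{y^k}\|\le\epsilon$, and then pass to $k+1$. Keep the last game forever, so that $x(t)\to\bar y$.

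The error is zero while $k=0$. While the costs of $G_y$ with $y=y^k$, $k\ge1$, are reported, $\|x-y\|\le\beta(2\epsilon,0)$. Hence $|J_i^y(x)-J_i^0(x)|=m|y_i||x_i-y_i|\le\nu$.
\end{proof}

\section{Conclusions}
For strongly monotone games with scalar strategies, measured local constraints and a coupled equality, we have given a distributed extremum seeking algorithm that converges exactly and exponentially under exact measurements. Under bounded errors of unknown size, its residual has the order $\kappa^{1/4}\sqrt{N\nu/m}+\kappa N\eta$, which is optimal for $N\ge3$ and $\kappa\ge6$. We have not shown that the time constant \eqref{T} is optimal. It also remains open whether the same accuracy and speed are attainable with deterministic dithers or without a common clock.

\end{document}
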